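# Random Plane Waves in High Spatial Dimensions: Quenched Landscape Complexity to All Orders at Weak Confinement

Claude

*Autonomous unpublished manuscript*

**Abstract.** We count the stationary points of a landscape in $\mathbb R^N$ made of a harmonic well of curvature $\mu$ and $M$ plane waves with independent Gaussian wavevectors and coefficients, as $N\to\infty$ with $M/N\to\alpha>1$. Lacroix-A-Chez-Toine, Belga Fedeli and Fyodorov obtained the growth rate of the mean number under a self-averaging hypothesis. We prove their formula for every $\mu>0$ and show that it always strictly exceeds the rate in a typical sample. Our main result concerns the typical rate for sufficiently small $\mu$. With probability tending to one, it equals an explicit function minus a positive correction $\exp[-(\kappa+o(1))/\mu^2]$, where $\kappa=\kappa(\alpha)$ is explicit and $o(1)$ refers to $\mu\to0$. This determines the quenched complexity to all orders in $\mu$, together with the exponent of the first correction beyond all orders.

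## I. Introduction

The Kac–Rice formula and random matrix theory give the *annealed complexity* of many high-dimensional random landscapes, that is, the exponential growth rate of the mean number of stationary points [1,2]. The rate seen in a single sample, the *quenched complexity*, is harder to reach. For pure spherical spin glasses a second moment computation shows that the two agree at low energies [3]. When they differ, predictions usually come from the replica method [4–6].

We consider the landscape introduced by Lacroix-A-Chez-Toine, Belga Fedeli and Fyodorov [7],
$$
\mathcal V(\mathbf x)=\frac\mu2|\mathbf x|^2+\sum_{a=1}^M R_a\cos(\mathbf k_a\cdot\mathbf x+\theta_a),\qquad \mathbf x\in\mathbb R^N. \tag{1}
$$
The $\mathbf k_a$ are the columns of an $N\times M$ matrix $K$ with i.i.d. $N(0,1/N)$ entries. The phases $\theta_a$ are uniform, the amplitudes $R_a>0$ have the Rayleigh density $re^{-r^2/2}$, and all these variables are independent. Equivalently, the sine and cosine coefficients of each wave are independent standard normals. Throughout, $M/N\to\alpha>1$, $\mathcal N_{\rm tot}$ is the number of stationary points, and $\langle\cdot\rangle$ denotes expectation.

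The main result of [7] is
$$
\lim_{N\to\infty}\frac1N\ln\langle\mathcal N_{\rm tot}\rangle=\int_\mu^\infty\Big(\frac1{\mu'}-\operatorname{Re}m(\mu')\Big)d\mu', \tag{2}
$$
where, with $T$ standard normal, the complex number $m=m(\mu)$ solves
$$
\mu\langle|1-mT|\rangle=\alpha\Big\langle\frac{T}{|1-mT|}\Big\rangle,\qquad
\langle|1-mT|\rangle=\alpha|m|^2\Big\langle\frac{T^2}{|1-mT|}\Big\rangle. \tag{3}
$$
The derivation assumes that a determinant is strongly self-averaging, and it uses a formal functional integral. The sequel [8] treats more general waves at the same level of rigour and leaves the quenched complexity open. For the related landscapes of empirical risk minimisation, annealed variational formulas appear in [5,9]. They are reduced non-rigorously to scalar problems in [10].

This article goes beyond (2) in two ways.

1. For every $\mu>0$ we prove (2), and we show that typical samples have exponentially fewer stationary points than the mean.
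2. For small $\mu$ we find the typical rate up to an error exponentially small in $1/\mu^2$. We prove that this error is nonzero and identify its exponent.

Even at fixed amplitudes the count is typically exponentially below its mean, so a plain second moment argument cannot succeed. We instead identify the stationary points with the solutions of an $M$-dimensional Kepler equation. A weighted count of these solutions has explicit Fourier coefficients, as in Bessel's treatment of the classical equation [11]. At weak confinement it is exponentially close to a trigonometric polynomial of low degree, which we bound from below by potential theory.

Section II states the results. Sections III and IV solve the annealed and quenched counting problems. Section V proves the determinant estimates, and Section VI concludes. Two analytic arguments are given in the appendices.

## II. Main results

Integrals over $\mathbb T=\mathbb R/2\pi\mathbb Z$, over $\mathbb T^M$, and over circles (written $\oint$) use the uniform probability measure. "With high probability" (w.h.p.) refers to $N\to\infty$ at fixed $\mu$.

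### A. Results on the counting problem

For complex $m\neq0$ define
$$
A_m(R)=\int_{\mathbb T}|1-mR\cos\psi|\,d\psi\ \ge1,\qquad p_{m,R}(\psi)=\frac{|1-mR\cos\psi|}{A_m(R)} .
$$
With $R$ Rayleigh distributed, let
$$
\begin{aligned}
F_{\rm ann}(m)&=\mu\operatorname{Re}m-1-\ln|m|+\alpha\ln\langle A_m(R)\rangle,\\
F_{\rm fix}(m)&=\mu\operatorname{Re}m-1-\ln|m|+\alpha\langle\ln A_m(R)\rangle .
\end{aligned}
$$
The label "fix" stands for fixed amplitudes. For either label put
$$
\Xi_\bullet(\mu;\alpha)=-\ln\mu+\min_{r>0}\ \max_{|m|=r}F_\bullet(m). \tag{4}
$$

**Lemma 1.** *Let $\alpha>1$ and $\mu\ge0$. Each $F_\bullet$ has exactly one critical point $m_\bullet$ with $\operatorname{Im}m_\bullet>0$. It is analytic in $\mu$ and realises the min–max in (4). The only maximisers of $F_\bullet$ on $|m|=|m_\bullet|$ are $m_\bullet$ and $\overline{m_\bullet}$. At $\mu=0$ the point $m_\bullet$ is purely imaginary, and near $\mu=0$ the value $F_\bullet(m_\bullet)$ is a convergent power series in $\mu^2$.*

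**Theorem 2.** *Let $\alpha>1$ and $\mu>0$.*

*(a) $N^{-1}\ln\langle\mathcal N_{\rm tot}\rangle\to\Xi_{\rm ann}$. The point $m_{\rm ann}$ is the unique solution of (3) in the upper half-plane, and (2) holds.*

*(b) For almost every sequence of amplitudes, $N^{-1}\ln\langle\mathcal N_{\rm tot}\rangle_{K,\theta}\to\Xi_{\rm fix}$. In particular, $N^{-1}\ln\mathcal N_{\rm tot}\le\Xi_{\rm fix}+o(1)$ w.h.p.*

*(c) The difference $\Xi_{\rm ann}-\Xi_{\rm fix}$ is positive, and it has a positive limit as $\mu\to0$.*

Let $ir_0$ be the value of $m_{\rm fix}$ at $\mu=0$. Thus $r_0$ minimises $\alpha\langle\ln A_{ir}(R)\rangle-\ln r$. Define
$$
\kappa(\alpha)=\alpha\Big\langle R^2\int_{\mathbb T}\sin^2\psi\;p_{ir_0,R}(\psi)\,d\psi\Big\rangle>0 .
$$
The following is our main result.

**Theorem 3.** *Let $\alpha>1$ and $0<\varepsilon<\kappa$. There is $\mu_0(\alpha,\varepsilon)>0$ such that for every $0<\mu<\mu_0$, w.h.p.,*
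$$
e^{-(\kappa+\varepsilon)/\mu^2}\ \le\ \Xi_{\rm fix}(\mu;\alpha)-\frac1N\ln\mathcal N_{\rm tot}\ \le\ e^{-(\kappa-\varepsilon)/\mu^2}. \tag{5}
$$
*The same bounds hold for every limit point of $\Xi_{\rm fix}-N^{-1}\langle\ln\mathcal N_{\rm tot}\rangle$. Moreover, w.h.p., all but an exponentially small fraction of the stationary points satisfy $\big|\mu^2|\mathbf x|^2/N-\kappa\big|\le\varepsilon$.*

By Lemma 1, the small-$\mu$ expansion of the quenched complexity is therefore $-\ln\mu$ plus a convergent series in $\mu^2$. It differs from the annealed expansion already in the constant term. By (5), the sum of the expansion exceeds the true value by $e^{-(\kappa+o(1))/\mu^2}$.

### B. Results on determinants and trigonometric polynomials

For a diagonal $M\times M$ matrix $T$, set
$$
D(T)=\det(\mathbb I-\mu^{-1}KTK^{\mathsf T}),\qquad L(m)=\mu\operatorname{Re}m-1-\ln(\mu|m|).
$$

**Proposition 4.** *For all real diagonal $T$ and all $r>0$, with an absolute constant $C$,*
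$$
\langle D(T)^2\rangle_K^{1/2}\le CN^{3/2}\oint_{|m|=r}e^{NL(m)}\prod_a|1-mT_a| .
$$

Given the amplitudes, let $\mathbb P_m$ be the joint law of $K$ and an independent $\psi\in\mathbb T^M$ with density $p_m(\psi)=\prod_ap_{m,R_a}(\psi_a)$. Write
$$
T_a=R_a\cos\psi_a,\qquad g_a=R_a\sin\psi_a .
$$
The event $\mathcal K=\{\|K\|\le2+\sqrt\alpha\}$ holds w.h.p.

**Proposition 5.** *Let either $m=m_{\rm fix}$ and $\pi$ be the Rayleigh law, or $m=m_{\rm ann}$ and $\pi$ be the Rayleigh law reweighted by $A_m$. There is $c>0$, uniform for $\mu$ in a bounded subset of $(0,\infty)$, such that for almost every i.i.d. sequence $R_a\sim\pi$, every $0<\gamma\le c$ and all large $N$,*
$$
\mathbb P_m\Big(\mathcal K,\ |D(T)|<e^{N(L(m)-\gamma)}\prod_a|1-mT_a|\Big)\le e^{-c\gamma N}.
$$

The exponent here is linear in $\gamma$, which is needed for the sharp constant in (5).

**Proposition 6.** *There are absolute constants $C,\delta_0>0$ with the following property. Fix $0<\delta<\delta_0$. Suppose that $P(\theta)=\sum_{n\in\mathbb Z^M,\,|n|^2\le M}\hat P(n)e^{in\cdot\theta}$ satisfies*
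$$
\hat P(0)=1,\qquad\sum_n16^{|n|^2}|\hat P(n)|^2\le e^{\delta M}.
$$
*Then $\ln|P|\ge-CM\delta\ln(1/\delta)$ outside a subset of $\mathbb T^M$ whose measure tends to zero as $M\to\infty$, uniformly in $P$.*

Unless we average over the amplitudes, we fix a sequence $(R_a)$ whose empirical laws and second moments converge as in the strong law of large numbers. Constants $c,C,C_0,\dots$ may depend on $\alpha$ and $\varepsilon$, but they are uniform in $N$ and in bounded $\mu$. Primed constants, and the meaning of "large $N$", may depend on all fixed parameters.

For $m$ in a compact subset of the upper half-plane, $|1-mt|$ is comparable to $1+|t|$. Hence, uniformly in $R$,
$$
p_{m,R}\le C_0,\qquad|\partial_\psi p_{m,R}|\le C_0. \tag{6}
$$

## III. Solution of the annealed counting problem

### A. Reduction to a map of the torus

Put $\psi=K^{\mathsf T}\mathbf x+\theta$ modulo $2\pi$. Stationarity of (1) means $\mathbf x=Kg(\psi)/\mu$. Stationary points are therefore in bijection with the solutions $\psi\in\mathbb T^M$ of
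$$
\Phi(\psi):=\psi-\Lambda g(\psi)=\theta,\qquad\Lambda=K^{\mathsf T}K/\mu .
$$
The Jacobian of $\Phi$ is $\det(\mathbb I-\Lambda T)=D(T)$. It is analytic in $\psi$ and equals $1$ where $T=0$, so it is nonzero almost everywhere.

For a measurable set $E$ of pairs $(\psi,K)$, let $\mathcal N_E$ count the solutions with $(\psi,K)\in E$. The area formula gives
$$
\langle\mathcal N_E\rangle_{K,\theta}=\int\langle|D|\,1_E\rangle_K\,d\psi. \tag{7}
$$
Apply Cauchy–Schwarz in $K$, then Proposition 4, then Cauchy–Schwarz with respect to $p_m\,d\psi$. For every $r>0$ this gives
$$
\langle\mathcal N_E\rangle_{K,\theta}\le CN^{3/2}\oint_{|m|=r}e^{NL(m)}\,\mathbb P_m(E)^{1/2}\prod_aA_m(R_a). \tag{8}
$$
The function $m\mapsto\ln A_m(R)$ is $R$-Lipschitz. So, for Rayleigh amplitudes and uniformly on the circle,
$$
L(m)+\frac1N\sum_a\ln A_m(R_a)\to F_{\rm fix}(m)-\ln\mu. \tag{9}
$$

### B. The stationarity equations

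For a law $\nu$ with finite second moment and $\operatorname{Im}w>0$, let
$$
S_\nu(w)=\mu w-1-\ln(\mu w)+\alpha\int\ln(1-tw)\,d\nu,\qquad
S_\nu'(w)=\mu-\frac1w-\alpha\int\frac{t\,d\nu}{1-tw}.
$$
Note that $|t/(1-tw)|\le1/\operatorname{Im}w$. Expanding $S'_\nu(m)$ in the real basis $1,\bar m$ shows that $S_\nu'(m)=0$ is equivalent to
$$
\mu=\alpha\int\frac{t\,d\nu}{|1-tm|^2},\qquad1=\alpha\int\frac{|tm|^2\,d\nu}{|1-tm|^2}. \tag{10}
$$
Every such zero is simple, also when $\mu=0$, because the second equation gives
$$
\operatorname{Re}\big[m^2S_\nu''(m)\big]=2\alpha\int\Big(\operatorname{Im}\frac{tm}{1-tm}\Big)^2d\nu>0. \tag{11}
$$

Differentiating under the integrals shows that $m$ is critical for $F_\bullet$ exactly when $S_\nu'(m)=0$, where $\nu$ is the law of $R\cos\psi$ with $R\sim\pi$ and $\psi\sim p_{m,R}$. Here $\pi$ is the Rayleigh law for $F_{\rm fix}$, and its reweighting by $A_m$ for $F_{\rm ann}$.

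### C. Proof of Theorem 2

Take $E$ to be the whole space. Then (8) and (9) give the upper bound in (b). Averaging (8) over the amplitudes gives the upper bound in (a).

For the lower bounds, rewrite (7) as
$$
\langle\mathcal N_{\rm tot}\rangle_{K,\theta}=\prod_aA_m(R_a)\ \mathbb E_m\frac{|D|}{\prod_a|1-mT_a|}.
$$
In both cases of Proposition 5, the last expectation is at least $(1-o(1))e^{N(L(m)-\gamma)}$. Taking $m=m_{\rm fix}$ and $\gamma\downarrow0$ proves the limit in (b). The remaining claim in (b) is Markov's inequality.

For (a), take $m=m_{\rm ann}$ and average over the amplitudes. The product $\prod_aA_m(R_a)$ changes their law to $\pi$ and contributes a factor $\langle A_m\rangle^M$. Fatou's lemma now gives the lower bound $\Xi_{\rm ann}$.

In the annealed case $d\nu\propto|1-mt|e^{-t^2/2}dt$, so (10) is (3). Criticality gives $\partial_\mu\Xi_{\rm ann}=\operatorname{Re}m_{\rm ann}-1/\mu$. Since $\mathcal N_{\rm tot}\ge1$, choosing $r=1/\mu$ in (4) gives
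$$
0\le\Xi_{\rm ann}\le\alpha\ln(1+\langle R\rangle/\mu).
$$
Thus $\Xi_{\rm ann}\to0$ as $\mu\to\infty$, and (2) follows.

Finally, $A_m(R)$ is not constant in $R$, so $F_{\rm fix}<F_{\rm ann}$ by Jensen's inequality. Comparing the two on the circle $|m|=|m_{\rm ann}|$ shows that the min–max values are strictly ordered for every $\mu\ge0$. They are continuous in $\mu$, which proves (c). ∎

## IV. Solution of the quenched counting problem

We use the following consequence of rotational invariance. For fixed $v\in\mathbb R^M\setminus\{0\}$, put $e=v/|v|$, $s=|v|/\sqrt N$ and $X=|Ke|^2$. Then $NX\sim\chi^2_N$, and
$$
\Lambda v=\mu^{-1}\Big(Xv+s\sqrt X\,\big(\xi-(\xi\cdot e)e\big)\Big) \tag{12}
$$
in law, where $\xi\sim N(0,\mathbb I_M)$ is independent of $X$.

### A. Fourier coefficients of a weighted count

In subsections A–C we take $m=m_{\rm fix}$ and write $p=p_m$, $p_a=p_{m,R_a}$. The image of $p\,d\psi$ under $\Phi$ has the density
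$$
f(\theta)=\sum_{\psi:\,\Phi(\psi)=\theta}\frac{p(\psi)}{|D|}. \tag{13}
$$
Its Fourier coefficients factorise:
$$
\hat f(n)=\int e^{-in\cdot\Phi(\psi)}p\,d\psi=\prod_a\beta_a\big(n_a,(\Lambda n)_a\big),\qquad
\beta_a(j,y)=\int_{\mathbb T}e^{-ij\psi+iyR_a\sin\psi}p_a\,d\psi .
$$

**Lemma 7.** *Let $0<\varepsilon<\kappa$ and $\delta=e^{-(\kappa-\varepsilon)/\mu^2}$. There is $b\in(0,1)$, independent of $\mu$, such that for all sufficiently small $\mu$ and all large $N$,*
$$
\sum_{|n|^2\le bN}16^{|n|^2}\langle|\hat f(n)|^2\rangle_K\le2e^{64\delta M}, \tag{14}
$$
$$
\sum_{\sigma/2<|n|/\sqrt N\le\sigma}\langle|\hat f(n)|^2\rangle_K\le e^{-N}\qquad\text{for all }\sigma\ge\sqrt b. \tag{15}
$$

*Proof of (14).* As $p_a$ is even, $g_a$ has mean zero. Let $v_a$ be its variance. Since $m\to ir_0$ as $\mu\to0$, we can choose $B$ so that
$$
\sum_{a:R_a\le B}v_a\ge(\kappa-\varepsilon/8)N
$$
for small $\mu$ and large $N$.

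Let $0<|n|^2\le bN$. On the support of $n$, which has at most $bN$ elements, use $|\beta_a|\le1$. Off the support, (12) shows that given $X$ the variables $(\Lambda n)_a$ are independent centred normals of variance $t=X|n|^2/(N\mu^2)$. Each such coordinate contributes the factor
$$
\mathbb E|\beta_a(0,\sqrt t\,\xi_a)|^2=\mathbb E\,e^{-t(g_a-\tilde g_a)^2/2},
$$
where $\tilde g_a$ is an independent copy of $g_a$. This factor decreases in $t$. If $R_a\le B$, the inequality $e^{-x}\le1-x+x^2/2$ bounds it by $\exp[-tv_a(1-B^2t)]$.

Hence there is $t_0=t_0(\alpha,\varepsilon)>0$ such that, whenever $b\le\varepsilon/(8B^2)$, the product of these factors is at most
$$
\exp[-(\kappa-\varepsilon/2)N\min(t,t_0)].
$$
The event $X<(\kappa-\varepsilon)/(\kappa-\varepsilon/2)$ has exponentially small probability. Therefore
$$
\langle|\hat f(n)|^2\rangle_K\le\delta^{|n|^2}+2e^{-c_1N},
$$
with $c_1$ independent of $b$ and $\mu$.

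For $0<x\le1/2$ we have $\sum_{j\in\mathbb Z}x^{j^2}\le e^{4x}$. Using this with $x=16\delta$ and with $x=b$ bounds the left side of (14) by
$$
e^{64\delta M}+2e^{-c_1N}(16/b)^{bN}e^{4bM}.
$$
Choosing $b$ small proves (14).

*Proof of (15).* Let $\varphi_t$ be the density of $N(0,t\mathbb I_M)$. By (12) with $v=n$, the vector $y=\Lambda n$ has, on $\{y\cdot e>0\}$, the density
$$
c_NX^{(N-1)/2}\varphi_t(y),\qquad X=\frac{\mu\,y\cdot e}{|n|},\quad t=\frac{s^2X}{\mu^2},\quad c_N=\sqrt{\frac{2\pi}N}\,\frac{(N/2)^{N/2}}{\Gamma(N/2)}\le C^N .
$$
Here we used $(y\cdot e)^2/t=NX$. The same identity gives $\varphi_t(y)\le2^{M/2}e^{-NX/4}\varphi_{2t}(y)$.

Suppose $s\in(\sigma/2,\sigma]$ and $X\in(\tau/2,\tau]$. Then $\varphi_{2t}\le8^{M/2}\varphi_{t_\tau}$, where $t_\tau=2\sigma^2\tau/\mu^2$. So for every $n$ in the shell, the density of $y$ is at most
$$
C^N\sum_{\tau\in2^{\mathbb Z}}\tau^{(N-1)/2}e^{-N\tau/8}\varphi_{t_\tau}(y).
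$$
This bound does not depend on $n$. On the shell we also have $1\le e^{N/2}e^{-|n|^2/2\sigma^2}$. Insert this factor and extend the sum to $\mathbb Z^M$. For each $\tau$, the sum and the $y$-integral now factorise over $a$.

Let $Z$ be standard normal. Parseval's identity gives
$$
\sum_je^{-j^2/2\sigma^2}|\beta_a(j,y)|^2=\mathbb E\int_{\mathbb T}p_a(\psi)\,p_a(\psi+Z/\sigma)\,e^{iyR_a[\sin\psi-\sin(\psi+Z/\sigma)]}\,d\psi .
$$
Average over $y\sim N(0,t_\tau)$ and use (6). The result is at most $C_0^2\,\omega(\tau R_a^2/\mu^2)$, where
$$
\omega(x)=\sup_{\sigma\ge\sqrt b}\ \mathbb E\int_{\mathbb T}\exp\Big[-4x\sigma^2\sin^2\!\Big(\frac Z{2\sigma}\Big)\cos^2\psi\Big]d\psi\le1 .
$$
The expression under the supremum extends continuously to $\sigma=\infty$. For each $\sigma\in[\sqrt b,\infty]$ it decreases to zero as $x\to\infty$. By Dini's theorem, $\omega(x)\downarrow0$.

Since $\mathbb P(R\ge1)=e^{-1/2}>1/2$, at least $M/2$ amplitudes exceed $1$ for large $N$. The left side of (15) is thus at most
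$$
C^N\sum_{\tau\in2^{\mathbb Z}}\tau^{(N-1)/2}e^{-N\tau/8}\,\omega(\tau/\mu^2)^{M/2}.
$$
For a small constant $\tau_0$, the terms with $\tau\le\tau_0$ sum to at most $e^{-N}/2$. The other terms sum to at most $C^N\omega(\tau_0/\mu^2)^{M/2}$, with a larger $C$. This is below $e^{-N}/2$ once $\mu$ is small. ∎

### B. Approximation by a polynomial

The bound (15) is not summable over dyadic shells, so we first smooth $f$ on a very small scale. Let $\eta=e^{-N^3}$, and let $f_\eta$ have Fourier coefficients $e^{-\eta^2|n|^2/2}\hat f(n)$. Let $P$ be the part of $f_\eta$ with $|n|^2\le bN$.

**Lemma 8.** *In the setting of Lemma 7, $|f(\theta)-P(\theta)|\le e^{-N/4}$ w.h.p.*

*Proof.* By (15),
$$
\langle\|f_\eta-P\|_2^2\rangle_K\le e^{-N}\sum_{j\ge0}e^{-\eta^24^jbN}\le CN^3e^{-N}.
$$
By Markov's inequality it now suffices to show that $\|f-f_\eta\|_1\le e^{-N}$ on $\mathcal K$.

Let $\vartheta=e^{-N^2}$. Choose a smooth $\chi:\mathbb R\to[0,1]$ that vanishes on $[-1,1]$ and equals $1$ outside $[-2,2]$. Put $q=p\,\chi(D/\vartheta)$, and let $f^{(1)}$ be the density of the image of $q\,d\psi$ under $\Phi$. The estimate (20) of Section V, with $\zeta=-1$, gives $\int|D|^{-1/4}p\,d\psi\le C^M$. Hence
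$$
\|f-f^{(1)}\|_1\le C^M(2\vartheta)^{1/4}.
$$

Let $G=(\mathbb I-\Lambda T)^{-1}$. For a smooth test function $\phi$, the chain rule and integration by parts give
$$
\Big|\int f^{(1)}\partial_j\phi\,d\theta\Big|=\Big|\sum_a\int qG_{aj}\,\partial_a(\phi\circ\Phi)\,d\psi\Big|\le\|\phi\|_\infty\sum_a\|\partial_a(qG_{aj})\|_1 .
$$
On $\mathcal K$, the entries of $\Lambda T$ and their derivatives are at most $C'\sqrt N$. On the support of $q$ we have $|D|\ge\vartheta$. By Cramer's rule and (6), the last sum is at most $N^{C'N}\vartheta^{-2}$.

It follows that $\|f^{(1)}(\cdot+h)-f^{(1)}\|_1\le N^{C'N}\vartheta^{-2}\sum_j|h_j|$. Averaging over $h\sim N(0,\eta^2\mathbb I)$ yields
$$
\|f-f_\eta\|_1\le2C^M(2\vartheta)^{1/4}+N^{C'N}\vartheta^{-2}M\eta\le e^{-N}.\qquad∎
$$

### C. Lower bound on the number of stationary points

We have $\hat P(0)=1$. By (14) and Markov's inequality, w.h.p. $P$ satisfies the hypotheses of Proposition 6 with $65\delta$ in place of $\delta$. Together with Lemma 8 this shows that, for small $\mu$, w.h.p.
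$$
f(\theta)\ge2e^{-\lambda N},\qquad\lambda=C\delta\ln(1/\delta).
$$

Apply Proposition 5 with $\gamma=2\lambda/c$, which is admissible for small $\mu$. Call $\psi$ *bad* if
$$
|D|<e^{N(L(m)-\gamma)}\prod_a|1-mT_a|,
$$
and let $f_{\rm bad}$ be the part of (13) coming from bad solutions. The area formula gives $\langle1_{\mathcal K}f_{\rm bad}(\theta)\rangle_{K,\theta}\le e^{-2\lambda N}$. So $f_{\rm bad}(\theta)\le e^{-\lambda N}$ w.h.p.

The other terms of (13) therefore sum to at least $e^{-\lambda N}$. By (9), each of them is at most
$$
e^{-N(L(m)-\gamma)}\prod_aA_m(R_a)^{-1}=e^{-N(\Xi_{\rm fix}-\gamma+o(1))}.
$$
Consequently, w.h.p.,
$$
N^{-1}\ln\mathcal N_{\rm tot}\ge\Xi_{\rm fix}-C\delta\ln(1/\delta).
$$
Running the argument with $\varepsilon/2$ in place of $\varepsilon$ proves the right inequality in (5) for small $\mu$.

### D. Upper bound and location of the stationary points

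Fix a small $\varepsilon_1\in(0,1/20)$. There is a small disc $\mathcal U$ centred at $ir_0$ such that, for all $m\in\mathcal U$ and outside an event of $\mathbb P_m$-probability $Ce^{-cN}$,
$$
\big||g|^2/N-\kappa\big|\le\varepsilon_1,\qquad|X-1|\le\varepsilon_1,\qquad\text{where }X=|Kg|^2/|g|^2. \tag{16}
$$
For the first bound, choose $B$ with $\alpha\langle R^21_{R>B}\rangle<\varepsilon_1/4$ and apply Hoeffding's inequality to the terms with $R_a\le B$. The second is a $\chi^2$ tail bound.

Take $r=|m_{\rm fix}|$ in (8). By Lemma 1 at $\mu=0$ and continuity, for small $\mu$ we have $F_{\rm fix}\le F_{\rm fix}(m_{\rm fix})-c$ on the part of this circle outside $\mathcal U$ and its complex conjugate. Since $\mathbb P_{\bar m}=\mathbb P_m$,
$$
\langle\mathcal N_E\rangle_{K,\theta}\le e^{N\Xi_{\rm fix}+o(N)}\Big(e^{-cN}+\sup_{m\in\mathcal U}\mathbb P_m(E)^{1/2}\Big). \tag{17}
$$

We now show that the samples which dominate the mean at fixed amplitudes have slightly biased phases. Let $I=\{a:\mu\le R_a\le2\mu\}$, so that $|I|\ge c\mu^2N$, and take
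$$
E=\Big\{\sum_{a\in I}\cos\Phi_a(\psi)\le N^{2/3}\Big\}.
$$
The true phases are uniform, so $\sum_{a\in I}\cos\theta_a\le N^{2/3}$ w.h.p. In that case $\mathcal N_E=\mathcal N_{\rm tot}$.

Now work under $\mathbb P_m$ with $m\in\mathcal U$. For $a\in I$ we have $p_{m,R_a}=1+O(\mu)$. The Bessel function $J_1$ is at least $0.44$ on $[1,2]$, so for small $\mu$
$$
\mathbb E_m\cos(\psi_a-g_a/\mu)=J_1(R_a/\mu)+O(\mu)\ge0.4 .
$$
Use Hoeffding's inequality, (16) and $|g_a|\le2\mu$. Outside an event of probability $Ce^{-c\mu^2N}$, both (16) and
$$
\sum_{a\in I}\cos(\psi_a-Xg_a/\mu)\ge0.2|I|
$$
hold. Condition on such $\psi$ and $X$. By (12) with $v=g$,
$$
\Phi_a(\psi)=\Big[\psi_a-\frac{Xg_a}\mu-\frac{s\sqrt X}\mu\,\xi_a\Big]+\sqrt{\frac XN}\,(\xi\cdot e)\,\frac{g_a}\mu .
$$

Put $w=\exp[-(\kappa+\varepsilon_1)(1+\varepsilon_1)/2\mu^2]$. The cosines of the brackets are independent, with means $e^{-s^2X/2\mu^2}\cos(\psi_a-Xg_a/\mu)$. Their sum over $I$ thus has mean at least $0.2w|I|$. It exceeds $0.1w|I|$ except with probability $e^{-cw^2|I|}$.

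Also, $|\xi\cdot e|\le w\sqrt N/50$ except with probability $2e^{-cw^2N}$. The last term then changes each cosine by at most $0.05w$. As $0.05w|I|>N^{2/3}$ for large $N$, we conclude that
$$
\mathbb P_m(E)\le Ce^{-c\mu^2w^2N}.
$$
By (17) and Markov's inequality, $N^{-1}\ln\mathcal N_{\rm tot}\le\Xi_{\rm fix}-c\mu^2w^2$ w.h.p. Taking $\varepsilon_1$ and then $\mu$ small proves the left inequality in (5).

We have $1\le\mathcal N_{\rm tot}$ and $\langle\mathcal N_{\rm tot}\rangle\le e^{C'N}$. So $N^{-1}\ln\mathcal N_{\rm tot}$ is uniformly integrable, and (5) passes to the limit points of its mean.

Finally, a stationary point satisfies $\mu^2|\mathbf x|^2=X|g|^2$. Apply (17) with $E=\{|X|g|^2/N-\kappa|>\varepsilon\}$. By (16), $\mathcal N_E\le e^{N(\Xi_{\rm fix}-c)}$ w.h.p., with $c$ independent of $\mu$. For small $\mu$, (5) shows that this is an exponentially small fraction of $\mathcal N_{\rm tot}$. Theorem 3 is proved. ∎

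## V. Characteristic polynomials in the Marchenko–Pastur ensemble

### A. Proof of Proposition 4

Define $h_k$ by $e^{N\mu m}\prod_a(1-mT_a)=\sum_kh_km^k$. We claim that
$$
\langle D^2\rangle_K=\frac{N!\,(N+2)!}{6(N\mu)^{2N}}\big(3h_N^2-4h_{N-1}h_{N+1}+h_{N-2}h_{N+2}\big). \tag{18}
$$
This is the second-moment case of the Pfaffian formula of [7]. Here is a direct verification, with the convention $1/k!=0$ for $k<0$.

Write $T_I=\prod_{a\in I}T_a$. Then $D=\sum_I(-\mu)^{-|I|}T_IG_I$, where $G_I$ is the Gram determinant of $(\mathbf k_a)_{a\in I}$. Suppose $|I\cap I'|=j\le N$, $|I|=j+k$ and $|I'|=j+l$, and put $n=N-j$. Gram–Schmidt orthogonalisation writes Gram determinants as products of $\chi^2$ variables and gives
$$
\langle G_IG_{I'}\rangle=\frac{N^{-2j-k-l}\,N!\,(N+2)!}{(n+1)(n+2)\,(n-k)!\,(n-l)!}.
$$
Compare the coefficients of $T_U^2T_V$ on the two sides of (18), for disjoint sets with $|U|=j$ and $|V|=v$. Both vanish if $j>N$. Otherwise they agree, by Vandermonde's identity
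$$
\sum_k\binom vk\frac1{(n+i-k)!\,(n-i-v+k)!}=\frac1{(2n-v)!}\binom{2n}{n+i},\qquad i=0,1,2,
$$
and by
$$
3\binom{2n}n-4\binom{2n}{n+1}+\binom{2n}{n+2}=\frac6{(n+1)(n+2)}\binom{2n}n .
$$
This proves (18). The proposition follows from Stirling's formula and Cauchy's bound
$$
|h_k|\le r^{-k}\oint_{|m|=r}e^{N\mu\operatorname{Re}m}\prod_a|1-mT_a| .\qquad∎
$$

### B. Proof of Proposition 5

We use the Marchenko–Pastur theorem in the form proved by Silverstein and Bai [12]:

> If the empirical laws of deterministic real diagonal matrices $T$ converge weakly to a probability law $\nu$, then the spectral law of $KTK^{\mathsf T}$ converges in probability to a deterministic law $\rho$. For $\operatorname{Im}z<0$, the transform $\mathfrak m(z)=\int\rho(d\lambda)/(z-\lambda)$ is the unique solution in the upper half-plane of $z=1/\mathfrak m+\alpha\int t(1-t\mathfrak m)^{-1}d\nu$.

The scheme of regularising the determinant and then using concentration follows [13,14]. The regularisation is removed by fractional moments, in the spirit of [15].

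Let $S_T$ be $S_\nu$ with $\nu$ the empirical law of $T$ and with $\alpha$ replaced by $M/N$. We must show that $N^{-1}\ln|D|\ge\operatorname{Re}S_T(m)-\gamma$ on $\mathcal K$, outside an event of probability $e^{-c\gamma N}$.

**Step 1: the empirical critical point.** Let $\Delta$ be the closed disc with centre $m$ and radius $\frac12\operatorname{Im}m$. On $\Delta$ we have $|S_T'''|\le C$.

By Section III B, the mean of $S_T'(m)$ tends to zero. By (11) and continuity in $\mu\ge0$, the mean of $S_T''(m)$ stays away from zero. Both quantities are averages of bounded independent terms. So for small $x>0$ and large $N$, Hoeffding's inequality gives
$$
|S_T'(m)|\le x,\qquad|S_T''(m)|\ge c,
$$
except with probability $Ce^{-cx^2N}$.

On this event Rouché's theorem provides a zero $m_T\in\Delta$ of $S_T'$ with $|m_T-m|\le Cx$. Then $|S_T(m_T)-S_T(m)|\le Cx^2$. We choose $x$ so that this bound equals $\gamma/4$.

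**Step 2: the regularised determinant.** Fix $\eta>0$ and put $z=\mu-i\eta$ and $H(K)=\ln|\det(z-KTK^{\mathsf T})|$. We claim that
$$
N^{-1}H(K)\ge\operatorname{Re}S_T(m_T)+\ln\mu-\gamma/8\quad\text{w.h.p. in }K, \tag{19}
$$
uniformly over all $T$ with $|T_a|\le R_a$ for which $S_T'$ has a zero $m_T\in\Delta$.

By compactness it suffices to treat sequences along which the empirical law of $T$ tends to some $\nu$ and $m_T$ tends to some $m_*\in\Delta$. Then $S_\nu'(m_*)=0$. The second moments are bounded, so $\operatorname{Re}S_T(m_T)\to\operatorname{Re}S_\nu(m_*)$, and $\rho$ has a finite second moment. As $\ln|z-\lambda|$ is continuous and bounded below,
$$
N^{-1}H\ge\int\ln|z-\lambda|\,d\rho-o(1)\quad\text{w.h.p.}
$$

We next use the standard identity (see also [5])
$$
\int\ln|z-\lambda|\,d\rho=\operatorname{Re}(z\mathfrak m)-1-\ln|\mathfrak m|+\alpha\int\ln|1-t\mathfrak m|\,d\nu,\qquad\mathfrak m=\mathfrak m(z).
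$$
It holds because both sides are real parts of primitives of $\mathfrak m(z)$, and their difference vanishes as $z\to-i\infty$.

By (11), the inverse function theorem and the uniqueness quoted above, $\mathfrak m(\mu-i\eta)\to m_*$ as $\eta\downarrow0$. The left side of the identity increases with $\eta$. It is therefore at least $\operatorname{Re}S_\nu(m_*)+\ln\mu$, which proves (19).

On the convex set $\mathcal K$,
$$
\|\nabla H\|_{\rm HS}\le2\eta^{-1}\|K\|\,\|T\|_{\rm HS}\le C\sqrt N/\eta .
$$
Extend $H$ from $\mathcal K$ with the same Lipschitz constant and apply Gaussian concentration. Together with (19), this shows that on $\mathcal K$
$$
N^{-1}H\ge\operatorname{Re}S_T(m_T)+\ln\mu-\gamma/4,
$$
except with probability $e^{-c'N^2}$.

**Step 3: removing the regularisation.** For every $K$ and every $\zeta\in\mathbb C$,
$$
\int\Big|\frac{D((1+\zeta)T)}{D(T)}\Big|^{1/4}p_m\,d\psi\le\big(1+C_1|\zeta|^{1/4}\big)^M. \tag{20}
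$$
To see this, note that $D$ is affine in each $T_a$ and that $\sup_{y\in\mathbb C}\int_{\mathbb T}|\cos\psi-y|^{-1/4}d\psi<\infty$. Hence, by (6),
$$
\int|D|^{-1/4}p_{m,R_a}\,d\psi_a\le C_1|R_a\,\partial_{T_a}D|^{-1/4}.
$$
The mixed derivative $\partial_ID$ does not depend on $(T_a)_{a\in I}$. Iterating the last bound over $a\in I$ therefore gives $\int|R_I\,\partial_ID/D|^{1/4}p_m\,d\psi\le C_1^{|I|}$. Now (20) follows from the expansion
$$
D((1+\zeta)T)=\sum_I\zeta^{|I|}T_I\,\partial_ID(T),
$$
the bound $|T_I|\le R_I$, and the subadditivity of $x^{1/4}$.

Take $1+\zeta=\mu/z$, so that $|D((1+\zeta)T)|=|z|^{-N}e^{H}$. Choose $\eta$ so small that $|z|\le\mu e^{\gamma/4}$ and the right side of (20) is at most $e^{\gamma N/32}$. By Markov's inequality, $|D(T)|\ge e^{-\gamma N/4}|z|^{-N}e^H$ except with probability $e^{-\gamma N/32}$. The four losses of $\gamma/4$ add up to $\gamma$. ∎

## VI. Conclusion

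For $\alpha>1$, the annealed formula of [7] holds at every confinement, but the mean it describes is always carried by rare samples. At weak confinement the discrepancy has two parts. Atypical amplitudes contribute $\Xi_{\rm ann}-\Xi_{\rm fix}$, which is of order one. All other fluctuations together contribute $e^{-(\kappa+o(1))/\mu^2}$. The exponent has a geometric meaning: to leading order, $\kappa/\mu^2$ is the value of $|\mathbf x|^2/N$ at a typical stationary point.

We have not shown that $N^{-1}\ln\mathcal N_{\rm tot}$ converges inside the window (5), and our lower bound on the typical count requires small $\mu$. Counting at a fixed index would be a natural next use of the weighted count (13).

## Appendix A: Proof of Lemma 1

Let $F$ be either function. It is continuous on $\mathbb C\setminus\{0\}$ and invariant under conjugation. It is real-analytic off the real axis, because $|t/(1-tm)|\le1/|\operatorname{Im}m|$. It is subharmonic, because an integral of functions with subharmonic logarithm again has a subharmonic logarithm.

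*Maximum on a circle.* On $|m|=r$ put $x=\operatorname{Re}m$. For $t\ne0$, the function $|1-mt|=(1-2tx+t^2r^2)^{1/2}$ has negative second derivative in $x$. Hence $\partial_x^2F<0$ on $(-r,r)$. Moreover
$$
\partial_xA_m(R)=-\int_{\mathbb T}\frac{R\cos\psi}{|1-mR\cos\psi|}\,d\psi .
$$
This is at most $R$ for $x\ge0$, and it tends to $-\infty$ as $x\uparrow r$ whenever $R>1/r$. By Fatou's lemma, $\partial_xF\to-\infty$ as $x\uparrow r$. Likewise $\partial_xF\to+\infty$ as $x\downarrow-r$.

So $F$ has a unique maximiser on the upper semicircle, and it is not real. In the coordinates $m=e^{u+i\phi}$ we have $F_{\phi\phi}<0$ there. Subharmonicity then gives $F_{uu}>0$.

*Existence.* The function $h(u)=\max_\phi F$ is convex by the three-circles theorem. It is differentiable, with $h'=F_u$ at the maximiser. Since $\alpha>1$, we have $h(u)\ge F(ie^u)\to\infty$ as $u\to\pm\infty$. A minimiser of $h$ therefore gives a critical point of $F$.

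*Uniqueness.* By concavity in $x$, any critical point in the upper half-plane maximises $F$ on its circle. Since $F_u=0$ and $F_{uu}>0$ there, it gives a strict local minimum of $h$. A convex function has at most one of these.

*Dependence on $\mu$.* The Hessian of $F$ at the critical point has negative determinant, so the analytic implicit function theorem applies, including near $\mu=0$. The symmetry $(\mu,m)\mapsto(-\mu,-\bar m)$ gives the last sentence of the lemma. ∎

## Appendix B: Proof of Proposition 6

All constants in this appendix are absolute. The main step replaces $\ln|P|$ by a Lipschitz function.

**Lemma 9.** *Let $P\not\equiv0$ have frequencies in $\{|n|^2\le M\}$, and let $u=\ln|P|$. For $0<\epsilon<1$ there is a function $\bar u\ge u$ on $\mathbb T^M$ with*
$$
\int(\bar u-u)\,d\theta\le C\sqrt\epsilon\,M,\qquad\operatorname{Lip}(\bar u)\le C\sqrt M/\epsilon^2 .
$$

*Proof.* Take independent variables $W_a$ uniform in the unit disc, $\Theta_a$ uniform on $\mathbb T$, and $Y_a$ with $\mathbb P(Y_a>y)=(1+e^y)^{-1}$. Let the random set $I$ contain each index independently with probability $\epsilon$. Put
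$$
Z_a=\begin{cases}\Theta_a+iY_a,&a\in I,\\ \theta_a+\epsilon W_a,&a\notin I,\end{cases}\qquad\bar u(\theta)=\mathbb E\ln|P(Z)| .
$$

*Mean.* The Ronkin function [16]
$$
\mathcal R(y)=\int\ln|P(x+iy)|\,dx
$$
is convex, since $\ln|P|$ is plurisubharmonic. It is at most a constant plus $\sqrt M|y|$, so it is $\sqrt M$-Lipschitz. Therefore
$$
\int\bar u\,d\theta=\mathbb E\,\mathcal R(\operatorname{Im}Z)\le\mathcal R(0)+C\sqrt\epsilon\,M .
$$

*Majorisation.* Let $Q\not\equiv0$ be a trigonometric polynomial in one variable, with zeros $x_l+iv_l$ in $\mathbb C/2\pi\mathbb Z$. Factorising $Q$ gives
$$
\ln|Q(x+iy)|=\mathcal R_Q(y)+\sum_l\ln\big|1-e^{-|y-v_l|+i(x-x_l)}\big|, \tag{21}
$$
where its Ronkin function $\mathcal R_Q$ is an affine function plus $\frac12\sum_l|y-v_l|$. Since $\mathbb E|Y-v|=|v|+2\ln(1+e^{-|v|})$, for real $x$ we obtain
$$
\ln|Q(x)|\le\mathcal R_Q(0)+\sum_l\ln(1+e^{-|v_l|})=\mathbb E\ln|Q(\Theta+iY)| .
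$$
Also $\ln|Q(x)|\le\mathbb E\ln|Q(x+\epsilon W)|$ by subharmonicity. Applying these two inequalities one coordinate at a time gives $u\le\bar u$.

*Gradient.* Define
$$
\ell(Q)=\sum_l\frac1{1+e^{|v_l|}}=\mathbb E\big[\operatorname{sgn}(Y)\,\mathcal R_Q'(Y)\big].
$$
Consider the $x$-derivative of the $l$-th term of (21) for $|y|\le1$. If $|v_l|\ge2$, its modulus is at most $Ce^{-|v_l|}$. Otherwise it is at most $C$ divided by the distance to the zero. Averaging over a disc of radius $\epsilon$ gives
$$
\big|\partial_x\,\mathbb E\ln|Q(x+\epsilon W)|\big|\le C\ell(Q)/\epsilon .
$$
Thus $|\partial_a\bar u|\le C\epsilon^{-1}\mathbb E\,\ell(Q_a)$, where $Q_a$ is $P$ as a function of its $a$-th variable, with the others fixed at $(Z_j)_{j\ne a}$.

Given $I$ and $(Z_j)_{j\notin I}$, let $\mathcal R_I$ be the Ronkin function in the variables of $I$. It is again $\sqrt M$-Lipschitz, and
$$
\epsilon\,\mathbb E\,\ell(Q_a)=\mathbb E\big[1_{a\in I}\operatorname{sgn}(Y_a)\,\partial_a\mathcal R_I(Y_I)\big].
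$$
By Jensen's inequality,
$$
\epsilon^2\sum_a\big(\mathbb E\,\ell(Q_a)\big)^2\le\mathbb E|\nabla\mathcal R_I|^2\le M .
$$
Hence $|\nabla\bar u|\le C\sqrt M/\epsilon^2$. ∎

**Proof of Proposition 6.** The Poincaré inequality on $\mathbb T^M$ gives $\operatorname{Var}\bar u\le CM/\epsilon^4$. Lemma 9 with $\epsilon=M^{-1/5}$ then yields
$$
\int\Big|u-\int u\Big|\le CM^{9/10}.
$$
It remains to prove that $\int u\ge-CM\delta\ln(1/\delta)$.

For $t\in\mathbb C$ define
$$
P_t(\theta)=\sum_nt^{|n|^2}\hat P(n)e^{in\cdot\theta},\qquad U(t)=\int\ln|P_t|\,d\theta .
$$
The function $U$ is subharmonic, with $U(0)=0$ and $U(1)=\int u$. By Jensen's inequality, Parseval's identity and the hypothesis, $U(t)\le B:=\delta M/2$ for $|t|\le4$.

Let $\tau=\delta^9$ and $A=\sup_{[1-\tau,1]}U\le B$. Let $\mathcal G$ be the Green function of the complement of $[1-\tau,1]$ with pole at infinity. It vanishes on the segment, and
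$$
\mathcal G(t)=\ln(4|t-1|/\tau)+O(\tau)\qquad\text{for }|t-1|\ge1 .
$$
Since $\ln3>1$, for small $\delta$ we have $\mathcal G\ge\mathcal G(0)+1$ on $|t|=4$. The maximum principle in the slit disc gives
$$
0=U(0)\le A+(B-A)\frac{\mathcal G(0)}{\mathcal G(0)+1}.
$$
Hence
$$
A\ge-B\,\mathcal G(0)\ge-CM\delta\ln(1/\delta). \tag{22}
$$

Finally, let $t=e^{-\sigma^2/2}\in[1-\tau,1]$. Then $P_t(\theta)=\mathbb E\,P(\theta+\sigma\xi)$ with $\xi\sim N(0,\mathbb I_M)$. Use Lemma 9 with $\epsilon=\delta^2$. Gaussian concentration gives
$$
\ln|P_t(\theta)|\le\ln\mathbb E\,e^{\bar u(\theta+\sigma\xi)}\le\mathbb E\,\bar u(\theta+\sigma\xi)+C\tau M/\epsilon^4 .
$$
Integrating over $\theta$ shows that $A\le U(1)+C\delta M$. Together with (22), this is the required bound. ∎
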